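# When Transport Cost Can Replace Overlap: Dimension-Free Causal Estimation for Quasi-Analytic Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strict overlap, weighting by the true propensity score estimates an average causal effect at the root-$n$ rate in any dimension. Transport-based estimators ask for less, namely a finite Wasserstein distance between the treated and control covariate laws. We determine when this weaker condition supports estimation uniformly in the dimension. We assume known covariate laws, Gaussian outcome noise, and a control log-density with Hessian at least $-I$. The $k$-th derivative of the bounded outcome regression has Hilbert–Schmidt norm at most $\mu_1\cdots\mu_k$, where $\mu_k/\sqrt k$ is nondecreasing and at least one. Consistency, uniformly over all dimensions and over a Wasserstein ball of treated laws, is then possible if and only if $\sum_k 1/\mu_k=\infty$. This is the Denjoy–Carleman condition for quasi-analyticity. Over a $W_p$ ball with $p<\infty$ and radius $R\ge1/\mu_1$, the worst-case minimax error from $n$ controls has exact order $\min\{1,(R/\sum_{k\le\log n}\mu_k^{-1})^p\}$. Under bounded displacement, the rate is polynomial for $\mu_k\propto k$ and $n^{-1/2+o(1)}$ for $\mu_k\propto\sqrt k$, even when no density ratio exists. The upper bounds rest on a dimension-free inequality that carries regression error along the transport path. By contrast, if only two derivatives are bounded, in operator norm, then order $\log n$ Gaussian covariates already rule out uniform consistency.

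## 1 Introduction

Adjustment for observed confounders needs a link between the covariate law $P$ of the controls and the covariate law $Q$ of the treated. The classical link is a bounded density ratio. It makes inverse propensity weighting (IPW) with known weights root-$n$ consistent for every bounded outcome, whatever the number $d$ of covariates. It also becomes harder to believe as $d$ grows (D'Amour et al., 2021).

Xu, Wang and Nguyen (2026) propose a different link, a finite cost of transporting $P$ to $Q$, and build their Stable Transport Estimator (STE) on it. This is a real relaxation. For standard Gaussian $P$, a density ratio bounded by $B$ forces $W_2(P,Q)^2\le2\log B$ (Talagrand, 1996), while a small Wasserstein distance allows $Q$ to be singular. We ask what this relaxation costs.

**Two canonical cases.** Let the controls be standard Gaussian, let both laws be known, and suppose that no unit must travel farther than distance one. In the first case, the outcome regression and its first two derivatives are bounded by one in operator norm. Once $d\ge C\log n$, there is a treated law for which every estimator has worst-case error bounded away from zero. This happens although overlap holds and the Brenier map is smooth and bi-Lipschitz.

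In the second case, the outcome responds to a noisy version of the covariates: its regression is $\mathbb E g(x+G)$, with $G$ standard Gaussian and $|g|\le1$. The error can now be made $n^{-1/2}\exp\{O(\sqrt{\log n})\}$ in every dimension and for every such treated law, including discrete ones.

**Why a Lipschitz bound falls short.** A regression $\hat h$ is trained under $P$ but evaluated under $Q$. If $\hat h-h_0$ is $L$-Lipschitz, its mean changes by at most $LW_1(P,Q)$ between the two laws, and this term does not shrink with $n$. Xu et al. (2026) avoid it by assuming that $\hat h$ is consistent in $L_2(Q)$. Whether a transport cost can deliver such consistency is the question left open by that assumption.

**Stable extrapolation along the transport path.** Join each control to its destination by a straight line, and follow the regression error along this line. We show that an error which is small in $L_2(P)$ also has small derivatives in $L_2(P)$, with constants free of $d$. The error therefore starts out nearly flat. Quasi-analyticity keeps it small for a distance of order
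$$\Sigma_N=\sum_{k\le N}\frac1{\mu_k},\qquad N=\lceil\log n\rceil .$$
No estimator can see farther. The largest coordinate of a high-dimensional Gaussian vector is nearly deterministic, so the law has an effective edge, and a short move carries a typical unit across it.

**Contributions.** We make four contributions, for the control laws and Hilbert–Schmidt outcome classes described in the abstract. The minimax statements treat both covariate laws as known, assume Gaussian noise, and take the worst case over the dimension.

*(i) Transfer:* We bound the size of a function under $Q$ by its $L_2(P)$ norm and the transport displacement, with no density ratio and no dependence on $d$ (Theorem 3.3). This yields a guarantee for the STE with any fitted regression in the class.

*(ii) Characterization and exact rate:* Uniform consistency over a Wasserstein ball holds exactly when $\Sigma_N\to\infty$. For $p<\infty$ and $R\ge1/\mu_1$, the minimax error is $\min\{1,(R/\Sigma_N)^p\}$ up to constants depending only on $p$ (Theorem 4.1).

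*(iii) Fast rates:* Under bounded displacement and $\mu_k\propto k^\nu$, the rate is nearly root-$n$ for $1/2\le\nu<1$ and polynomial for $\nu=1$ (Theorem 5.1).

*(iv) The role of the norm:* With operator norms in place of Hilbert–Schmidt norms, uniform consistency fails even for analytic outcomes (Proposition 5.2).

### 1.1 Related Work

**Minimax theory under limited overlap.** Without strict overlap, root-$n$ estimation can fail (Khan and Tamer, 2010). For a fixed pair of laws and a convex outcome class, the difficulty is measured by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2021). Mou et al. (2023) give a lower bound of this form in random design and attain it for kernel classes. Our Lemma 2.5 is a version of this known principle, with weights of the kind studied by Hirshberg and Wager (2021).

**Covariate shift and extrapolation.** Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026) obtain nonparametric rates under covariate shift that deteriorate with the dimension. The preprint *Extrapolation beyond overlap* (2027) treats designs with overlap on only part of the covariate space. Wasserstein generalization bounds, such as those of Shalit et al. (2017), retain an additive distance term. Kalavasis et al. (2024) prove transfer inequalities for polynomials, with constants expressed through density ratios with a log-concave reference law. Demanet and Townsend (2019) and Wei et al. (2026) study extrapolation between intervals or rectangles.

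**Analytic tools.** The propagation step in Theorem 3.3 is due to Bang (1953); see also Nazarov et al. (2004). We also use Bochner's identity (Bakry et al., 2014), the classical construction of flat functions by repeated convolution (Hörmander, 1990, Section 1.3), and the superconcentration of the Gaussian maximum (Chatterjee, 2014). The mechanism behind Proposition 5.2, a small function with a large and slowly varying gradient, is familiar from adversarial examples (Bubeck et al., 2021).

**Our work.** We evaluate the modulus uniformly over Wasserstein balls and over all dimensions. To our knowledge, neither a characterization of consistency nor matching rates were previously available for this problem.

### 1.2 Organization

Section 2 formulates the problem. Section 3 develops the transfer inequality and applies it to the STE. Section 4 gives the characterization and the exact rate. Section 5 treats bounded displacement and operator norms, and Section 6 concludes. All proofs are in Appendix A.

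## 2 From Density Ratios to Transport Costs: The Estimation Problem

### 2.1 Setup and Assumptions

Let $A$ be the treatment indicator and $X\in\mathbb R^d$ the covariates. Write $P$ and $Q$ for the laws of $X$ given $A=0$ and $A=1$, and $Qf=\int f\,dQ$. We assume SUTVA and unconfoundedness, with one continuous function $h_0(x)=\mathbb E[Y(0)\mid X=x]$ governing both arms. Then
$$\tau_{ATT}=\mathbb E[Y\mid A=1]-Qh_0 .$$
The first term is estimated by a sample mean, so we study the counterfactual mean $Qh_0$.

**Assumption 2.1 (Sampling).** We observe $n\ge100$ independent controls with $X_i\sim P$ and $Y_i=h_0(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,1)$ is independent of $X_i$.

**Assumption 2.2 (Regular controls).** $P$ has density $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq I$.

Assumption 2.2 is one-sided and does not require log-concavity. The constant one fixes the unit of length. Some condition of this kind is needed, since controls lying on a hyperplane reveal nothing about the slope across it. We place no regularity condition on $Q$.

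For $1\le p\le\infty$, let $W_p(P,Q)$ be the minimum of $\||X'-X|\|_{L_p}$ over couplings of $X\sim P$ and $X'\sim Q$. The Hilbert–Schmidt norm of a derivative is given by
$$\|\nabla^kh\|_{\rm HS}^2=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}h)^2 .$$

**Definition 2.3 (Outcome classes).** A sequence $\mu=(\mu_k)_{k\ge1}$ of real numbers is *admissible* if $\mu_1\ge1$ and $\mu_k/\sqrt k$ is nondecreasing. Put $M_k=\mu_1\cdots\mu_k$ and $\Sigma_k=\sum_{j\le k}1/\mu_j$, with $M_0=1$ and $\Sigma_0=0$. Define
$$\mathcal H_\mu=\Big\{h\in C^\infty(\mathbb R^d):\ \sup_x\|\nabla^kh(x)\|_{\rm HS}\le M_k\text{ for all }k\ge0\Big\}.$$

In one dimension, the Denjoy–Carleman theorem says that these functions are determined by their derivatives at a point exactly when $\Sigma_k\to\infty$. Such a class is called quasi-analytic.

### 2.2 Minimax Risk

**Definition 2.4 (Dimension-free risk).** For a class $\mathcal H$, let
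$$\mathfrak R_n(P,Q;\mathcal H)=\inf_{\hat\theta}\sup_{h_0\in\mathcal H}\big\{\mathbb E(\hat\theta-Qh_0)^2\big\}^{1/2},$$
where $\hat\theta$ may use $P$, $Q$ and $\mathcal H$. Let $\mathfrak R^\mu_n(p,R)$ be the supremum of $\mathfrak R_n(P,Q;\mathcal H_\mu)$ over all $d$, all $P$ satisfying Assumption 2.2, and all $Q$ with $W_p(P,Q)\le R$.

Knowing both laws parallels knowing the propensity score. Lower bounds proved in this setting also apply when the laws are unknown.

**Lemma 2.5 (Modulus).** Let Assumption 2.1 hold. Let $\mathcal H$ be a convex symmetric class of continuous functions bounded by one, and set
$$\omega=\sup\{|Qh|:\ h\in\mathcal H,\ \|h\|_{L_2(P)}\le n^{-1/2}\}.$$
Then $\omega/4\le\mathfrak R_n(P,Q;\mathcal H)\le\sqrt2\,\omega$. The upper bound is achieved by an estimator $n^{-1}\sum_iw(X_i)Y_i$.

### 2.3 Examples

**Example (Noisy covariates).** If $X=Z+G$, with $G\sim N(0,I)$ independent of an arbitrary $Z$, then $\nabla^2V(x)=I-\operatorname{Cov}(Z\mid X=x)$. Assumption 2.2 therefore covers every such Gaussian location mixture.

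**Example (Noisy mechanisms).** Let $h(x)=\mathbb Eg(x+\sigma G)$ with $g$ measurable, $|g|\le1$ and $\sigma\le1$. Then $h\in\mathcal H_\mu$ with $\mu_k=\sqrt k/\sigma$, by Step 2 in the proof of Lemma 4.2.

**Example (Networks).** Let $h$ be a convex combination of functions $\pm\tanh(w^\top x+b)$ with $|w|\le\pi L/4$ and $L\ge1$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimate gives $h\in\mathcal H_\mu$ with $\mu_k=Lk$.

**Example (Finite smoothness).** A class that bounds only finitely many derivatives contains a positive multiple of $\mathcal H_\mu$ with $\mu_k=k^2$. For this sequence $\Sigma_k$ is bounded.

## 3 Stable Transfer of Regression Error via Transport

### 3.1 Derivatives at the Control Law

For a smooth function $h$, write $a_k=(P\|\nabla^kh\|_{\rm HS}^2)^{1/2}$. The first step shows that this sequence is nearly log-convex.

**Lemma 3.1 (Derivative inequality).** Let Assumption 2.2 hold, and suppose every $a_k$ is finite. Then $a_k^4\le a_{k-1}^2(a_{k+1}^2+a_k^2)$ for $k\ge1$. In particular, the ratios $\rho_k=a_k/a_{k-1}$ satisfy $\rho_k^2\le\rho_{k+1}^2+1$ whenever $a_k>0$.

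For polynomial outcomes, the lemma already lets a transport cost take the place of the density ratio.

**Proposition 3.2 (Polynomial outcomes).** Let Assumption 2.2 hold, let $m\ge1$, and suppose $P|X|^{2m}$ and $W_{2m}(P,Q)$ are finite. There is a polynomial $w$ such that $P(wh)=Qh$ for all polynomials $h$ of degree at most $m$, and
$$\|w\|_{L_2(P)}\le\exp\{\sqrt m\,W_{2m}(P,Q)\}.$$

The estimator $n^{-1}\sum_iw(X_i)Y_i$ is then unbiased for such outcomes. The outcome noise contributes at most $\exp(2\sqrt m\,W_{2m})/n$ to its variance, in every dimension.

### 3.2 Propagation along the Path

**Theorem 3.3 (Transfer inequality).** Let Assumption 2.2 hold and let $\mu$ be admissible. Let $h\in\mathcal H_\mu$ satisfy $\|h\|_{L_2(P)}\le\delta$ with $0<\delta<1$. For any coupling $(X,X')$ with $X\sim P$ and any $r>0$, put
$$E_r=\big\|h(X')\,\mathbf 1\{|X'-X|\le r\}\big\|_{L_2}.$$

(a) With $J=\lceil\log(1/\delta)\rceil$, we have $E_r\le\delta\exp(3r\mu_J)$.

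(b) If integers $0\le K<J$ satisfy $\delta\le M_J/(3\mu_J)^J$ and $er\le\Sigma_J-\Sigma_K$, then $E_r\le e^{-K}$.

Part (a) is the transport counterpart of the change-of-measure bound $\|h\|_{L_2(Q)}\le\delta\|dQ/dP\|_\infty^{1/2}$. Part (b) covers long distances: the error grows by a factor of at most $e$ over each successive stretch of length $1/(e\mu_k)$.

**Corollary 3.4 (Finite transport cost).** In Theorem 3.3, let $\delta\le1/(3e)$ and $N_\delta=\lfloor\log(1/\delta)/\log(3e)\rfloor$. If $W_p(P,Q)\le R$ with $1\le p<\infty$, then
$$Q|h|\le\exp(1-0.3\,\mu_1\Sigma_{N_\delta})+\Big(\frac{10R}{\Sigma_{N_\delta}}\Big)^p\le C_p\Big(\frac{R+1/\mu_1}{\Sigma_{N_\delta}}\Big)^p .$$

### 3.3 Consequences for the STE

Let $T$ be a map with $T_\sharp P=Q$. Given $\hat h$ and $\hat T$ fitted on separate data, the sample-split STE estimates $Qh_0$ by $\hat\theta=m^{-1}\sum_{i\le m}\hat h(\hat T(\tilde X_i))$, where the $\tilde X_i$ are $m$ fresh controls.

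**Corollary 3.5 (STE).** Let Assumption 2.2 hold, let $\mu$ be admissible, and let $W_p(P,Q)\le R$ with $p<\infty$. Suppose $h_0,\hat h\in\mathcal H_\mu$ and $\|\hat h-h_0\|_{L_2(P)}\le\delta\le1/(3e)$. Conditionally on the training data,
$$\{\mathbb E(\hat\theta-Qh_0)^2\}^{1/2}\le m^{-1/2}+\mu_1\|\hat T-T\|_{L_2(P)}+2C_p\Big(\frac{R+1/\mu_1}{\Sigma_{N_\delta}}\Big)^p .$$
If $W_\infty(P,Q)\le R$, the last term may be replaced by $2\delta\exp(3R\mu_{\lceil\log(1/\delta)\rceil})$.

This statement needs no knowledge of the covariate laws. It asks for regression accuracy only under $P$, where outcomes are observed. For quasi-analytic classes, Corollary 3.4 thus derives the $L_2(Q)$ consistency that Xu et al. (2026) assume.

## 4 Minimax Limits of Transport-Based Adjustment

### 4.1 Characterization and Exact Rate

**Theorem 4.1 (When transport cost replaces overlap).** Let Assumption 2.1 hold, let $\mu$ be admissible, and put $N=\lceil\log n\rceil$.

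(i) For every $1\le p\le\infty$ and $R>0$,
$$\lim_{n\to\infty}\mathfrak R_n^\mu(p,R)=0\quad\Longleftrightarrow\quad\sum_{k\ge1}\frac1{\mu_k}=\infty .$$

(ii) For $1\le p<\infty$ there are constants $c_p,C_p'>0$, depending only on $p$, such that for all $R\ge1/\mu_1$,
$$c_p\min\Big\{1,\Big(\frac R{\Sigma_N}\Big)^p\Big\}\le\mathfrak R_n^\mu(p,R)\le C'_p\min\Big\{1,\Big(\frac R{\Sigma_N}\Big)^p\Big\}.$$
The lower bound holds for every $R>0$. It is realized in every dimension $d\ge\exp(4N^2/\Sigma_N^2)$, by $P=N(0,I_d)$ and a law $Q$ with the same null sets as $P$.

The theorem has a geometric reading. A sample of size $n$ allows extrapolation over a distance of order $\Sigma_N$. The minimax error is, up to constants, the mass that a transport budget $R$ can move beyond that distance. The hard instances satisfy ordinary overlap, so identification is not the obstacle.

For the quadratic cost and fixed $R\ge1$, the rate is $1/\log n$ when $\mu_k=\sqrt k$ and $(\log\log n)^{-2}$ when $\mu_k=k$. For $\mu_k=k^\nu$ with $\nu>1$, and hence for every finite order of smoothness, the risk does not tend to zero.

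### 4.2 A Hidden Edge in the Gaussian Law

The lower bounds in Theorems 4.1 and 5.1 come from one construction. Let $\bar\Phi$ be the standard normal tail function.

**Lemma 4.2 (Hidden edge).** Let $N\ge0$ be an integer, $\lambda_1,\dots,\lambda_N>0$ and $0<\sigma\le u$. Put $\zeta=\pi\sum_{j\le N}1/\lambda_j$, and $\lambda_{N+l}=\sqrt l/\sigma$ for $l\ge1$. Let $P=N(0,I_d)$ with $d\ge\exp(4u^2/\sigma^2)$. There is a smooth function $f$ with
$$|f|\le1,\qquad Pf=0,\qquad\|f\|_{L_2(P)}\le e^{-u^2/2},\qquad\|\nabla^kf\|_{\rm HS}\le\lambda_1\cdots\lambda_k\quad(k\ge1).$$
For each $r>0$ there is a map $T$ with $|T(x)-x|\le r$, $T_\sharp P\ll P$ and
$$(T_\sharp P)f\ge\frac16\Big\{\bar\Phi\Big(u-\frac{r-2\zeta}\sigma\Big)-e^{-u^2/2}\Big\}.$$

The function is a smoothed indicator that some coordinate exceeds a high threshold. All coordinates are smoothed at once, yet its derivative bounds do not grow with $d$.

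## 5 Bounded Displacement and the Choice of Norm

### 5.1 Fast Rates

The slow rates of Section 4 arise because a finite $W_p$ cost lets a small mass travel far. Bounding the displacement removes this possibility.

**Theorem 5.1 (Bounded displacement).** Let Assumption 2.1 hold, and fix $L\ge1$ and $R>0$.

(i) Let $\mu_k=Lk^\nu$ with $1/2\le\nu<1$, and put $J=\lceil\tfrac12\log n\rceil$. As $n\to\infty$,
$$n^{-1/2}e^{(1-o(1))R\mu_J}\le\mathfrak R_n^\mu(\infty,R)\le\sqrt2\,n^{-1/2}e^{3R\mu_J}.$$

(ii) Let $\mu_k=Lk$. For an absolute constant $c>0$,
$$c\,n^{-\exp(1-LR/8)}\le\mathfrak R_n^\mu(\infty,R)\le11\,n^{-\exp(-eLR)/5}.$$

In part (i), replacing strict overlap by bounded displacement costs only a subpolynomial factor, and that factor cannot be removed. In part (ii), the rate is polynomial, with an exponent that decays exponentially in $LR$.

### 5.2 Operator Norms

Smoothness is more commonly stated through $\|\nabla^kh\|_{\rm op}=\sup_{|v|=1}|\nabla^kh[v,\dots,v]|$. Bounds in this norm do not suffice.

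**Proposition 5.2 (Operator-norm smoothness).** Let Assumption 2.1 hold, with $P=N(0,I_d)$ and $0<R\le1$. In each case below there is a law $Q$ whose Brenier map satisfies $|T(x)-x|\le R$ and $\frac34I\preceq\nabla T\preceq\frac54I$, and for which the stated bound holds.

(i) Let $\mathcal H=\{h:\sup_x\|\nabla^kh\|_{\rm op}\le1\text{ for }0\le k\le s\}$ with $s\ge2$ an integer. There are $c,C>0$, depending on $s$ and $R$, such that $\mathfrak R_n(P,Q;\mathcal H)\ge c$ whenever $d\ge C(\log n)^{s-1}$.

(ii) Let $\mathcal H=\{h:\sup_x\|\nabla^kh\|_{\rm op}\le k!\text{ for all }k\ge0\}$. If $d\ge16ne^{2\sqrt n}$, then $\mathfrak R_n(P,Q;\mathcal H)\ge\{\sin(3R/8)-n^{-1/2}\}/8$.

The case $s=2$ is the smoothness imposed on $h_0$ in condition (A4) of Xu et al. (2026). Under it, uniform consistency can require a sample size exponential in $d$, even with the transport map known.

## 6 Discussion

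For regular control laws and the classes $\mathcal H_\mu$, a transport cost replaces overlap uniformly in the dimension exactly when the outcome class is quasi-analytic. The sum $\Sigma_N$ measures how far a given sample can extrapolate. The tail of the displacement matters as much as the outcome model: with finite $W_2$ cost, no admissible class has a rate faster than $1/\log n$, whereas bounded displacement can give nearly root-$n$ rates.

The results have three main limitations. First, the minimax upper bounds use known covariate laws. When the laws are unknown, Corollary 3.5 applies but requires an accurate regression, and learning one can depend on $d$. Second, the hard instances of Theorem 4.1 are very high-dimensional, so faster rates are possible for moderate $d$. Third, the constants in the exponents of Theorem 5.1 do not match. Finding the joint dependence on $n$ and $d$, and extending Lemma 3.1 to bounded or discrete covariates, are natural next problems.

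## Appendix A: Proof Details

Throughout, $\|\cdot\|_2$ is the $L_2(P)$ norm. An admissible sequence is increasing and satisfies $\mu_k\ge\sqrt k$.

### A.1 The Modulus

**Proof of Lemma 2.5.** Let $E$ be the linear span of $\mathcal H$, normed by the gauge of $\mathcal H$. Give $E\times L_2(P)$ the norm $\max\{\|h\|_E,\sqrt n\|f\|_2\}$. The functional $(h,h)\mapsto Qh$ has norm at most $\omega$ on the diagonal. By the Hahn–Banach theorem there are $\ell\in E^*$ and $w\in L_2(P)$ with
$$Qh=\ell(h)+P(wh)\quad(h\in E),\qquad\|\ell\|+n^{-1/2}\|w\|_2\le\omega .$$
The estimator $n^{-1}\sum_iw(X_i)Y_i$ has absolute bias at most $\|\ell\|$ and variance at most $2\|w\|_2^2/n$. This proves the upper bound.

For the lower bound, take $h\in\mathcal H$ with $\|h\|_2^2\le1/n$. The likelihood ratio of $h$ against the zero function has second moment
$$(Pe^{h^2})^n\le\{1+(e-1)/n\}^n\le e^{e-1}.$$
If $\hat\theta$ has root mean squared error at most $\varrho$ under both functions, the Cauchy–Schwarz inequality gives
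$$|Qh|\le\mathbb E_h|\hat\theta-Qh|+\mathbb E_h|\hat\theta|\le(1+e^{(e-1)/2})\varrho\le4\varrho.\qquad\square$$

### A.2 Proofs for the Transfer Inequality

**Proof of Lemma 3.1.** Let $\mathcal L=\Delta-\nabla V\cdot\nabla$, and let $f$ be smooth with compact support. Integration by parts and the identity $\nabla\mathcal Lf=\mathcal L\nabla f-(\nabla^2V)\nabla f$ give
$$P|\nabla f|^2=-P(f\mathcal Lf),\qquad P(\mathcal Lf)^2=P\|\nabla^2f\|_{\rm HS}^2+P\big(\nabla f^\top\nabla^2V\,\nabla f\big).$$
Since $\nabla^2V\preceq I$,
$$P|\nabla f|^2\le\|f\|_2\big(P\|\nabla^2f\|_{\rm HS}^2+P|\nabla f|^2\big)^{1/2}.\tag{A.1}$$
Now let $f$ be smooth, with $f,\nabla f,\nabla^2f$ in $L_2(P)$. Multiplying by a smooth cutoff $\chi(x/t)$ and letting $t\to\infty$ extends (A.1) to $f$, by dominated convergence.

Apply (A.1) to each entry of $\nabla^{k-1}h$, sum, and use the Cauchy–Schwarz inequality. This gives $a_k^2\le a_{k-1}(a_{k+1}^2+a_k^2)^{1/2}$. In particular, $a_k>0$ implies $a_{k-1}>0$. Squaring and dividing by $a_{k-1}^2a_k^2$ gives the statement on ratios. $\square$

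**Proof of Proposition 3.2.** Let $h\ne0$ have degree $m'\le m$. Then $a_{m'+1}=0$, so Lemma 3.1 gives $\rho_k^2\le m$ for $1\le k\le m'$. Hence $a_k\le m^{k/2}\|h\|_2$ for all $k$. Take an optimal $W_{2m}$ coupling and put $D=|X'-X|$. Taylor's formula gives
$$|Qh|\le\sum_{k\le m}\frac{a_k(\mathbb ED^{2k})^{1/2}}{k!}\le\|h\|_2\exp\{\sqrt m\,W_{2m}(P,Q)\}.$$
Let $w$ be the Riesz representer of $Q$ in the subspace of $L_2(P)$ formed by these polynomials. $\square$

**Proof of Theorem 3.3.**

*Step 1: derivatives at the start.* We claim that for every $J\ge1$ and $0\le k\le J$,
$$a_k\le\max\big\{(3\mu_J)^k\delta,\ M_J(e\mu_J)^{k-J}\big\}.\tag{A.2}$$
We may assume $a_k>0$. If $\rho_i\le3\mu_J$ for all $i\le k$, the first bound holds. Otherwise $\rho_i>3\mu_J$ for some $i\le k$. Lemma 3.1 then gives, inductively for $i\le j\le J$,
$$\rho_j^2>9\mu_J^2-J\ge8\mu_J^2>e^2\mu_J^2 .$$
Therefore $M_J\ge a_J\ge a_k(e\mu_J)^{J-k}$, which is the second bound.

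*Step 2: the path.* Put $U=r^{-1}(X'-X)\mathbf 1\{|X'-X|\le r\}$ and $F(t)=h(X+tU)$. Then $|U|\le1$ and $F^{(k)}(t)=\nabla^kh(X+tU)[U,\dots,U]$. Writing $\|\cdot\|$ for the $L_2$ norm under the coupling, we have
$$|F^{(k)}(t)|\le M_k,\qquad\|F^{(k)}(0)\|\le a_k,\qquad E_r\le\|F(r)\|.$$
Taylor's formula and Minkowski's inequality give, for $k<q$ and $s\ge0$,
$$\|F^{(k)}(t+s)\|\le\sum_{j<q-k}\frac{s^j}{j!}\|F^{(k+j)}(t)\|+\frac{s^{q-k}}{(q-k)!}M_q .\tag{A.3}$$

*Step 3: part (a).* Here $M_J(e\mu_J)^{-J}\le e^{-J}\le\delta$. By (A.2), $a_k\le(3\mu_J)^k\delta$ for $k\le J$. Also $M_J\le(3\mu_J)^J\delta$. Apply (A.3) with $k=t=0$, $q=J$ and $s=r$.

*Step 4: part (b).* Following Bang, define
$$B(t)=\max_{0\le k\le J}\frac{\|F^{(k)}(t)\|}{e^kM_k}.$$
The hypothesis on $\delta$ makes the second term in (A.2) the larger one. Since $M_J\le M_k\mu_J^{J-k}$, we obtain $B(0)\le e^{-J}$.

Suppose $B(t)\le e^{-q}$ with $1\le q\le J$, and let $0\le s\le1/(e\mu_q)$. For $k<q$, (A.3) and the bound $M_{k+j}\le M_k\mu_q^j$ give
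$$\|F^{(k)}(t+s)\|\le\sum_{j\le q-k}\frac{s^j}{j!}e^{k+j-q}M_{k+j}\le e^{k-q}M_k\exp(e\mu_qs)\le e^{k-q+1}M_k .$$
For $k\ge q$, the $k$-th term of $B$ is always at most $e^{-q}$. Thus $B(t+s)\le e^{-(q-1)}$.

Repeating this for $q=J,\dots,K+1$ shows that $B(t)\le e^{-K}$ for all $0\le t\le(\Sigma_J-\Sigma_K)/e$. In particular, $\|F(r)\|\le e^{-K}$. $\square$

**Proof of Corollary 3.4.** In this proof write $N=N_\delta\ge1$. Let $J$ be the largest $j\le N$ with $\mu_j^j\le e^NM_j$; the index $j=1$ qualifies. Then $\delta\le(3e)^{-N}\le M_J/(3\mu_J)^J$.

For $J<j\le N$, the arithmetic–geometric mean inequality and the bound $xe^{-x}\le1/e$ give
$$\frac1{\mu_j}<e^{-N/j}M_j^{-1/j}\le e^{-N/j}\frac{\Sigma_j}j\le\frac{\Sigma_N}{eN}.$$
Hence $\Sigma_J\ge(1-1/e)\Sigma_N\ge0.6\,\Sigma_N$.

Let $K$ be the largest integer with $\Sigma_K\le\Sigma_J/2$. Then $K<J$, and
$$\Sigma_J-\Sigma_K\ge0.3\,\Sigma_N,\qquad(K+1)/\mu_1\ge\Sigma_{K+1}>0.3\,\Sigma_N .$$
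Theorem 3.3(b) applies with $r=\Sigma_N/10$. For an optimal coupling, $|h|\le1$ and Markov's inequality give $Q|h|\le e^{-K}+(R/r)^p$. This is the first bound. The second follows because $x^pe^{-0.3x}$ is bounded on $x>0$. $\square$

**Proof of Corollary 3.5.** The conditional variance is at most $1/m$. Since $\hat h$ is $\mu_1$-Lipschitz, the absolute conditional bias is at most $\mu_1\|\hat T-T\|_2+Q|\hat h-h_0|$. Apply Corollary 3.4 or Theorem 3.3(a) to $(\hat h-h_0)/2\in\mathcal H_\mu$. $\square$

### A.3 The Hidden Edge

**Proof of Lemma 4.2.** We use two standard facts. For $y\ge x\ge0$,
$$\bar\Phi(x)\ge\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)},\qquad\bar\Phi(y)\le\bar\Phi(x)e^{-(y^2-x^2)/2}.\tag{A.4}$$

*Step 1: construction.* Put
$$t_0=2u/\sigma\ge2,\qquad t_1=t_0(1+\sigma^2/2),\qquad q=\bar\Phi(t_0)<0.023,\qquad d_0=\lfloor1/(2q)\rfloor .$$
By (A.4), $d_0\le e^{t_0^2}\le d$. Only the first $d_0$ coordinates will be used.

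Let $Z^{(1)},\dots,Z^{(N)},G$ be independent vectors in $\mathbb R^{d_0}$ with independent coordinates. Here $G$ is standard Gaussian, and each coordinate of $Z^{(j)}$ has density $(\lambda_j/\pi)\cos^2(\lambda_jz/2)$ on $|z|\le\pi/\lambda_j$. With $g(x)=\mathbf 1\{\max_{i\le d_0}x_i>t_1+\zeta\}$, define
$$F(x)=\mathbb E\,g\Big(x+\sum_jZ^{(j)}+\sigma G\Big)=1-\prod_{i\le d_0}\{1-\psi(x_i)\},\qquad f=F-PF .$$
Here $\psi(y)=\Pr(y+\sum_jZ^{(j)}_1+\sigma G_1>t_1+\zeta)$ is increasing. Since $|\sum_jZ^{(j)}_1|\le\zeta$,
$$\bar\Phi\Big(\frac{t_1+2\zeta-y}\sigma\Big)\le\psi(y)\le\bar\Phi\Big(\frac{t_1-y}\sigma\Big).\tag{A.5}$$
Clearly $|f|\le1$ and $Pf=0$.

*Step 2: derivatives.* The density of $Z_i^{(j)}$ is $C^1$ on $\mathbb R$. Its score $s_j(z)=-\lambda_j\tan(\lambda_jz/2)$ has mean zero and variance $\lambda_j^2$. Write $k=j+l$ with $j=\min(k,N)$. Place one derivative on each of the first $j$ kernels and the remaining $l$ on the Gaussian kernel. For a multi-index $\alpha$ with $|\alpha|=l$,
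$$\partial_{i_1}\cdots\partial_{i_j}\partial^\alpha F(x)=(-1)^j\sigma^{-l}\,\mathbb E\Big[g(\cdots)\,s_1(Z^{(1)}_{i_1})\cdots s_j(Z^{(j)}_{i_j})\,H_\alpha(G)\Big],$$
where $H_\alpha$ is the product Hermite polynomial.

As $(i_1,\dots,i_j,\alpha)$ varies, the multipliers of $g$ are orthogonal, with squared norms $\lambda_1^2\cdots\lambda_j^2\,\alpha!$. Each $\alpha$ appears $l!/\alpha!$ times in the Hilbert–Schmidt norm. Bessel's inequality and $|g|\le1$ give
$$\|\nabla^kF\|_{\rm HS}\le\lambda_1\cdots\lambda_j\,\sigma^{-l}\sqrt{l!}=\lambda_1\cdots\lambda_k .$$

*Step 3: smallness under $P$.* Let $\xi,G',G''$ be independent standard normal variables. By (A.5) and $1+\sigma^2/2\ge\sqrt{1+\sigma^2}$,
$$\mathbb E\psi(\xi)\le\bar\Phi\big(t_1/\sqrt{1+\sigma^2}\big)\le q .$$
Similarly, by (A.4),
$$\mathbb E\psi(\xi)^2\le\Pr\Big(\xi+\sigma\frac{G'+G''}2>t_1\Big)=\bar\Phi\big(t_0\sqrt{1+\sigma^2/2}\big)\le qe^{-u^2}.$$
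The function $F$ is affine in each $\psi(x_i)$, with slope in $[0,1]$. The Efron–Stein inequality therefore gives $\|f\|_2^2\le d_0\,\mathbb E\psi(\xi)^2\le e^{-u^2}$.

*Step 4: the shift.* Set $T(x)=x+re_i$ if $i$ is the only index at most $d_0$ with $x_i>t_0$. Otherwise set $T(x)=x$. This is a piecewise translation, so $T_\sharp P\ll P$. By independence,
$$(T_\sharp P)f=d_0\,\mathbb E\big[\mathbf 1_{\xi>t_0}\{\psi(\xi+r)-\psi(\xi)\}\big]\cdot\big(\mathbb E[\mathbf 1_{\xi\le t_0}\{1-\psi(\xi)\}]\big)^{d_0-1}.$$
The last factor is at least $(1-2q)^{1/(2q)-1}\ge1/e$. The first expectation is nonnegative. By monotonicity, the Cauchy–Schwarz inequality and Step 3, it is also at least $q\{\psi(t_0+r)-e^{-u^2/2}\}$.

Finally, $d_0q/e\ge0.477/e>1/6$. Since $(t_1-t_0)/\sigma=u$, (A.5) gives $\psi(t_0+r)\ge\bar\Phi(u-(r-2\zeta)/\sigma)$. $\square$

The next lemma adapts the construction to the class $\mathcal H_\mu$.

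**Lemma A.1.** Let Assumption 2.1 hold, let $\mu$ be admissible, and let $N=\lceil\log n\rceil$, $1\le K\le N$ and $0<\epsilon\le1/2$. Put $S_K=K/\mu_K+\Sigma_N-\Sigma_K$. Let $P=N(0,I_d)$ with $d\ge\exp(4N^2/S_K^2)$. There is a law $Q$ with the same null sets as $P$ such that
$$W_p(P,Q)\le8\epsilon^{1/p}S_K\quad(1\le p\le\infty),\qquad\mathfrak R_n(P,Q;\mathcal H_\mu)\ge\frac\epsilon{60}\,\frac{M_K}{\mu_K^K}.$$

**Proof.** Apply Lemma 4.2 with
$$\lambda_j=\mu_{\max(j,K)}\ \ (j\le N),\qquad u=\sqrt N,\qquad\sigma=S_K/\sqrt N,\qquad r=(2\pi+1)S_K .$$
Then $\zeta=\pi S_K$ and $N/\mu_N\le S_K\le N$. In particular $\sigma\le u$. By admissibility,
$$\lambda_{N+l}=\sqrt l/\sigma\le\mu_N\sqrt{l/N}\le\mu_{N+l}.$$
With $b=M_K/\mu_K^K\le1$, it follows that $b\lambda_1\cdots\lambda_k\le M_k$ for all $k$. So $bf\in\mathcal H_\mu$ and $\|bf\|_2\le e^{-N/2}\le n^{-1/2}$.

Since $(r-2\zeta)/\sigma=u$ and $n\ge100$, we have $(T_\sharp P)f\ge(1/2-1/10)/6=1/15$. Take $Q=(1-\epsilon)P+\epsilon T_\sharp P$. Moving each unit by $T$ with probability $\epsilon$ gives the bound on $W_p$, because $r<8S_K$. Also $Q(bf)\ge\epsilon b/15$, and Lemma 2.5 gives the bound on the risk. $\square$

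### A.4 Proofs of the Minimax Results

**Proof of Theorem 4.1.** For the upper bound, take $\delta=n^{-1/2}$. Since $2\log(3e)<4.2$ and $n\ge100$, we have $N_\delta\ge1$ and $\log n<4.2(N_\delta+1)$. Hence $N\le9N_\delta$. As $1/\mu_k$ decreases, $\Sigma_N\le9\Sigma_{N_\delta}$. Lemma 2.5 and Corollary 3.4 give, for every $R>0$,
$$\mathfrak R_n^\mu(p,R)\le\sqrt2\,9^pC_p\Big(\frac{R+1/\mu_1}{\Sigma_N}\Big)^p .\tag{A.6}$$
The zero estimator has risk at most one. This proves the upper bound in (ii).

For the lower bound in (ii), apply Lemma A.1 with $K=1$ and $\epsilon=\frac12\min\{1,(R/(8\Sigma_N))^p\}$. In this case $S_1=\Sigma_N$ and $M_1/\mu_1=1$.

For (i), suppose first that $\sum_k1/\mu_k=\infty$. Since $W_1\le W_p$, we have $\mathfrak R_n^\mu(p,R)\le\mathfrak R_n^\mu(1,R)$, which tends to zero by (A.6).

Suppose instead that the series converges. Its terms decrease, so $K/\mu_K\to0$. Fix $K$ with $8(K/\mu_K+\sum_{k>K}1/\mu_k)\le R$. Lemma A.1 with $\epsilon=1/2$ gives $\mathfrak R_n^\mu(p,R)\ge M_K/(120\mu_K^K)$ for all $n$ with $N\ge K$. $\square$

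**Proof of Theorem 5.1.**

*Part (i).* The upper bound follows from Lemma 2.5 and Theorem 3.3(a).

For the lower bound, use Lemma 4.2 with $N=0$, $u=\sqrt J$, $\sigma=\sqrt J/\mu_J$ and $r=R$. Then $\lambda_k/\mu_k=(J/k)^{\nu-1/2}$. This ratio is at most one for $k\ge J$, and so
$$\sup_k\frac{\lambda_1\cdots\lambda_k}{M_k}\le\Big(\frac{J^J}{J!}\Big)^{1/2}\le e^{J/2}.$$
Thus $e^{-J/2}f\in\mathcal H_\mu$, with $L_2(P)$ norm at most $e^{-J}\le n^{-1/2}$.

Put $v=R/\sigma$. Then $uv=R\mu_J$, and $v/u\to0$ because $\nu<1$. Apply Lemma 2.5 with $Q=T_\sharp P$, and use (A.4). For large $n$,
$$\mathfrak R_n^\mu(\infty,R)\ge\frac{e^{-J}}{24}\Big\{\frac{\exp(uv-v^2/2)}{\sqrt{2\pi}(1+u)}-1\Big\}.$$
Since $e^{-J}\ge n^{-1/2}/e$ and $\log(1+u)=o(\mu_J)$, the claim follows.

*Part (ii).* Here $M_k/\mu_k^k=k!/k^k\ge e^{-k}$. For the upper bound, take $\delta=n^{-1/2}$ and $J=N_\delta$. Then $\delta\le M_J/(3\mu_J)^J$ and $J+1>(\log n)/5$. Put $y=(J+1)e^{-eLR}$.

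If $y\ge1$, let $K=\lfloor y\rfloor-1$. Then $0\le K<J$ and
$$\Sigma_J-\Sigma_K\ge\frac1L\log\frac{J+1}{K+1}\ge eR .$$
Theorem 3.3(b) bounds the modulus by $e^{2-y}$. If $y<1$, this bound is trivial. Lemma 2.5 and $\sqrt2e^2<11$ finish the upper bound.

For the lower bound, let $LR\ge8$ and $K=\lceil Ne^{1-LR/8}\rceil\le N$, where $N=\lceil\log n\rceil$. Then $S_K\le\{1+\log(N/K)\}/L\le R/8$. Lemma A.1 gives
$$\mathfrak R_n^\mu(\infty,R)\ge\frac{e^{-K}}{120}\ge\frac{e^{-2}}{120}\,n^{-\exp(1-LR/8)}.$$
If $LR<8$, the exponent $\exp(1-LR/8)$ exceeds one. The claim then follows from Lemma 2.5 applied to the constant function $n^{-1/2}$. $\square$

**Proof of Proposition 5.2.** For $\beta\ge1$ and $d\ge16\beta^2$, define
$$\Psi(x)=\frac1{\beta\sqrt d}\sum_{i\le d}\sin(\beta x_i),\qquad T(x)_i=x_i+\frac R{\sqrt d}\cos(\beta x_i),\qquad Q=T_\sharp P .$$
The map $T$ moves points by at most $R$. Its Jacobian is diagonal with entries in $[3/4,5/4]$. It is therefore the gradient of a convex function, and hence the Brenier map.

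We have $|\nabla\Psi|\le1$, and $\|\nabla^k\Psi\|_{\rm op}\le\beta^{k-1}/\sqrt d$ for $k\ge2$. Taylor's formula gives
$$\Psi(T(x))\ge\Psi(x)+\frac Rd\sum_i\cos^2(\beta x_i)-\frac R8 .$$
Since $P\Psi=0$ and $\mathbb E\cos^2(\beta X_i)\ge1/2$, it follows that $3R/8\le Q\Psi\le R$. Under either $P$ or $Q$, the variable $\Psi$ is a sum of $d$ independent terms bounded by $1/(\beta\sqrt d)$. Its variance is thus at most $\beta^{-2}$. By Hoeffding's inequality, each one-sided deviation of size $t$ has probability at most $e^{-\beta^2t^2/2}$.

*Part (i).* Take $\beta^2=128(\log n)/R^2$ and $d\ge16\beta^{2s-2}$. Then the derivatives of $\Psi$ of orders $1$ to $s$ have operator norm at most one. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,R/8]$ and to one on $[R/4,\infty)$. By the chain rule, $h=c'\chi(\Psi)$ belongs to $\mathcal H$ for some $c'=c'(s,R)\in(0,1]$. Hoeffding's inequality gives $\|h\|_2^2\le1/n$ and $Qh\ge c'(1-1/n)$. Apply Lemma 2.5.

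*Part (ii).* Take $\beta=\sqrt n$ and $h=\frac12\sin\Psi$. For real $x$, a real unit vector $v$ and complex $|z|\le1$,
$$|\Psi(x+zv)-\Psi(x)|\le1+\frac{\beta e^\beta}{2\sqrt d}\le\frac98 .$$
Hence $|h(x+zv)|\le\frac12\cosh(9/8)<1$, and Cauchy's estimate shows that $h\in\mathcal H$. Moreover, $\|h\|_2\le\|\Psi\|_2\le n^{-1/2}$. The bounds on the mean and variance of $\Psi$ under $Q$ give $Qh\ge\frac12\{\sin(3R/8)-n^{-1/2}\}$. Apply Lemma 2.5. $\square$
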